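# How Many Environments Does It Take to Certify a Sensor's Fundamental Limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fundamental limit for a robot is an upper bound on the reward of every policy that uses a given sensor. It depends on the distribution of environments, which is usually known only through a simulator and a small real sample. We ask which limits can be certified from $N$ real environments when the simulator may be consulted but not trusted. The answer is a square law. Let $R^{\rm list}_M$ be the optimal reward of a robot that is handed a list of $M$ environments containing the true one. For every problem with $K$ open-loop action sequences, the best certifiable limit lies between $R^{\rm list}_{N^2}-1/N$ and $R^{\rm list}_M+O((KM/N^2)^{1/4})$. Sample average approximation reaches only $R^{\rm list}_N$. For sensors with many independent readings and mutual information $\mathbb I$, the law gives an all-or-nothing threshold at $e^{\mathbb I/2}$ environments. For single-step problems with a fixed number of actions, we also determine the worst-case certification error of every sensor up to constant factors. It involves the dependence between two readings of the same environment, and the $f$-informativities of the sensor do not determine it.

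## I. Introduction

Showing that a robot *can* perform a task is statistically cheap: one runs its policy in a few hundred environments and applies Hoeffding's inequality. Showing that *no* policy can perform the task with a given sensor is a claim about all policies at once. Majumdar, Mei, and Pacelli [1] introduced a general method for proving such *fundamental limits*, and evaluated it by sampling environments. In this paper we study the price of such a proof: *what is the strongest limit that can be certified from $N$ sampled environments, by any method?*

Consider a team deciding whether to replace a drone's depth sensor. In their simulator, no policy avoids collisions more than 80% of the time. Real forests, however, may contain a cue that the simulator omits, such as a correlation between the visible trunks and the hidden ones, and a policy could exploit it. The team can survey $N$ real sites. They want a bound that is correct even if the simulator is wrong, and close to 80% if it is right. One might expect that ruling out every cue takes as much data as learning to use one. We show that roughly the square root of that amount is necessary and sufficient.

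**Statement of contributions.** Our main result is a square law that holds for every sensor, task, horizon, and environment distribution (Theorem 2). It identifies the best certifiable limit with the reward of a robot that receives a shortlist of about $N^2$ candidate environments. The certificate attaining it is explicit and tolerates simulator error. We also show:

1. For single-step problems, a quantity that we call the *certification radius* gives the worst-case gap between the certifiable and true limits, up to constants (Theorem 1).
2. For sensors with concentrated information density, fewer than about $e^{\mathbb I/2}$ environments certify nothing beyond the reward of a perfect sensor, while more certify the true limit (Corollary 1).
3. The square law's dependence on the number of action sequences is optimal up to a logarithm (Proposition 2).

### A. Related Work

**Limits for sensor-based control.** The task-relevant information potential (TRIP) of [1] bounds reward through a generalized Fano inequality. Pacelli and Theodorou [2] strengthen this approach with the Gibbs variational principle, and leave its finite-sample analysis open. Both works construct particular bounds, which need not approach the optimal reward as data accumulate. Sample average approximation [3] solves the problem on the empirical distribution and does approach it. We improve quadratically on the sample size this requires, and show that no method can do substantially better.

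**Testing versus learning.** Identity to a distribution on $n$ points can be tested with $O(\sqrt n)$ samples, and instance-wise rates are known [4–6]. These results correspond to noiseless sensors with finitely many outputs. Theorem 1 treats arbitrary noisy sensors. Square-root savings are also known for estimating the accuracy of linear models [7]. For general function classes, Gollakota, Klivans, and Kothari [8] place the cost of testable learning between the Rademacher sample size and its square root. Bun, Desai, and Ferreira Pinto [9] give Rademacher and VC bounds for identity testing against a class of distinguishers. The lower bound in Theorem 2 uses the birthday argument of [8]. What is new is that, for feedback policies with a bounded number of action sequences, the square-root end is attained on every instance.

**Techniques.** Proposition 1 is a sequential, reward-weighted version of the dependence-testing bound from channel coding [10]. We whiten features as in regularized kernel tests [11]. The lower bound in Theorem 1 adapts Krivine's rounding from his proof of Grothendieck's inequality [12].

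## II. Problem Formulation

### A. Notation

All spaces are standard Borel. Sensors have densities with respect to a fixed $\sigma$-finite measure. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants. Logarithms are natural, and $N\ge2$.

### B. Problem Statement

We use the model of [1]. The dynamics, the sensor $\sigma$, and the rewards are known. The horizon is $T$, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. There are $K:=|\mathcal A|^T$ open-loop action sequences. We call the initial state $s\in\mathcal S$ the *environment*.

**Assumption 1 (Bounded rewards).** The total reward of an episode lies in $[0,1]$. This amounts to dividing the rewards of [1] by $T$.

A policy $\pi$ maps observation histories to actions. Let $V_\pi(s)$ be its expected total reward in environment $s$. The optimal reward under a distribution $p$ is
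$$R^\star(p):=\sup_\pi\ \mathbb E_{s\sim p}V_\pi(s).$$

**Definition 1 (Certifiable limit).** A *certificate* is a possibly randomized statistic $U(s_1,\dots,s_N)$ such that, for **every** distribution $p'$, i.i.d. samples from $p'$ give $U\ge R^\star(p')$ with probability at least $0.95$. The *certifiable limit* at $p$ is
$$R^{\rm cert}_N(p):=\inf\big\{u:\ \text{some certificate has }\Pr\nolimits_{p^{\otimes N}}(U\le u)\ge0.95\big\}.$$

Here $p$ is the simulator. A certificate may be designed with full knowledge of $p$, but its validity may not depend on $p$ being correct. Clearly $R^{\rm cert}_N(p)\ge R^\star(p)$. We omit the argument $p$ when it is clear.

**Goal:** Characterize $R^{\rm cert}_N$ and construct certificates that attain it.

## III. Background

### A. The Task-Relevant Information Potential

For $T=1$, let $R^\perp=\max_a\mathbb E_p r(s,a)$ be the best open-loop reward. Let $\mathbb I_f=\inf_\mu\mathbb E_p\mathbb D_f(\sigma(\cdot|s)\|\mu)$ be the $f$-informativity. Write $\mathbb D_f^{-1}(x|t)$ for the supremum of those $y$ with $\mathbb D_f({\rm Ber}(y)\|{\rm Ber}(x))\le t$. Theorem 1 of [1] states that
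$$R^\star\le\tau_f:=\mathbb D_f^{-1}(R^\perp\,|\,\mathbb I_f).\tag{1}$$

### B. Shortlists

Let $\hat p_M$ be the empirical distribution of $M$ independent draws from $p$, and define
$$R^{\rm list}_M:=\mathbb E\,R^\star(\hat p_M).$$
This is the mean of the sample average approximation bound, and $R^{\rm list}_1\ge R^{\rm list}_2\ge\dots\ge R^\star$ [3]. It is also the optimal reward of a robot that is shown the true environment shuffled among $M-1$ independent decoys. In particular, $R^{\rm list}_1$ is the reward of a robot that is told its environment.

### C. Two Statistical Tools

Our upper bounds use the following lemma, which is proved in the Appendix.

**Lemma 1 (Certificates from features).** Let $\mathcal H$ be a separable Hilbert space. Suppose that measurable maps $V_0:\mathcal S\to[0,1]$ and $X:\mathcal S\to\mathcal H$, and vectors $\xi_\pi\in\mathcal H$, satisfy
$$V_\pi(s)\le V_0(s)+\langle\xi_\pi,X_s\rangle,\qquad\|\xi_\pi\|\le1,\qquad\|X_s\|\le b$$
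for all $s$ and $\pi$. Put $G=\sup_\pi\mathbb E_p[V_0+\langle\xi_\pi,X\rangle]$. Then there is a certificate $U$ such that, under every $p'$, with probability at least $0.95$,
$$U\le G+|\mathbb E_{p'}V_0-\mathbb E_pV_0|+C\Big(\|\mathbb E_{p'}X-\mathbb E_pX\|+\sqrt{\tfrac{1+v}{N}}+\tfrac bN\Big),$$
where $v^2=\mathbb E_{p'\otimes p'}\langle X_s,X_{s'}\rangle^2$.

Our lower bounds use Le Cam's mixture method.

**Lemma 2 (Indistinguishable distributions).** Let $P$ be a random distribution on $\mathcal S$. If ${\rm TV}(\mathbb EP^{\otimes N},p^{\otimes N})\le1/2$ and $\Pr(R^\star(P)\ge u_0)\ge3/4$, then $R^{\rm cert}_N(p)\ge u_0$.

*Proof.* Suppose $U\le u$ with probability at least $0.95$ under $p$. Under the mixture this has probability at least $0.45$. Hence $R^\star(P)\le U\le u$ with probability at least $0.4$. This event intersects $\{R^\star(P)\ge u_0\}$. ∎

The total variation condition holds whenever $\chi^2(\mathbb EP^{\otimes N}\|p^{\otimes N})\le1$.

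## IV. Certificates for Single-Step Problems

Let $T=1$. We first ask how large the gap $R^{\rm cert}_N-R^\star$ can be for a given sensor.

**Definition 2 (Certification radius).** For a measurable $\tilde\sigma$ with $0\le\tilde\sigma\le\sigma$ and a positive probability density $\mu$ on observations, put
$$k(s,s')=\int\frac{\tilde\sigma(o|s)\,\tilde\sigma(o|s')}{\mu(o)}\,do.$$
The *certification radius* of $\sigma$ at $p$ is
$$\rho_N:=\inf_{\tilde\sigma,\mu}\left\{\mathbb E_p\!\int(\sigma-\tilde\sigma)\,do+\frac{(\mathbb E_{p\otimes p}k^2)^{1/4}}{\sqrt N}+\frac{\sup_sk(s,s)^{1/2}}{N}\right\}.\tag{2}$$

The first term pays for setting some readings aside. To interpret the other two, take $\tilde\sigma=\sigma$. Then $k(s,s)=1+\chi^2(\sigma(\cdot|s)\|\mu)$ measures what one reading says about the environment. In contrast,
$$\mathbb E k^2=1+\chi^2(P_{o,o'}\|\mu\otimes\mu),$$
where $P_{o,o'}$ is the joint law of two conditionally independent readings of the same environment. It measures what one reading says about another.

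The hardest task is to certify that a sensor is useless. In the *hidden-gap task*, the environment is $(s,y)$, where $y\in\{\pm1\}$ says which of two passages is open. The sensor sees only $s$, and the robot earns reward $1$ for choosing the open passage. In the simulator, $s\sim p$ and $y$ is an independent fair coin, so $R^\star=1/2$. In reality, $(s,y)$ may have any distribution.

**Theorem 1 (Single-step certification error).** For every sensor and every $p$:

1. Every task with $K$ actions has $R^{\rm cert}_N-R^\star\le C\sqrt K\,\rho_N$.
2. The hidden-gap task has $c\,\rho_N\le R^{\rm cert}_N-R^\star\le C\rho_N$.

*Proof.* See the Appendix. The upper bounds follow from Lemma 1. For the lower bound, duality turns (2) into two ways of hiding a cue from $N$ samples. One spreads a bias in $y$ over many environments. The other concentrates the distribution on a random finite set. At least one of them raises the optimal reward by $c\rho_N$. ∎

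For a noiseless sensor with output probabilities $q_o$ and $\tilde\sigma=\sigma$, minimizing $(\mathbb Ek^2)^{1/2}$ over $\mu$ gives $(\sum_oq_o^{2/3})^{3/2}$. The middle term of (2) thus extends the $2/3$-norm of Valiant and Valiant [5] to arbitrary channels.

## V. Certificates for Multi-Step Problems: A Square Law

We now fix an arbitrary task and horizon. The idea is to measure the robot's loss relative to a robot that is told $s$, and to clip that loss on histories that point too strongly to $s$.

Write $h_t=(o_{0:t},a_{0:t-1})$. Let $\mathcal Z_t$ be the set of pairs $z=(h_t,a_t)$, and let $\mathcal Z$ be the disjoint union of these sets over $t<T$. Integrals over $\mathcal Z$ integrate over observations and sum over actions and times. Define:

- $\ell_s(z)$, the density of $o_{0:t}$ in environment $s$ under the open-loop actions $a_{0:t-1}$;
- $q(z)=\mathbb E_p\ell_s(z)$;
- $\pi(z)\in\{0,1\}$, the indicator that every action in $z$ is the one $\pi$ would choose.

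Under $\pi$ in environment $s$, the pair at time $t$ has density $\pi\ell_s$. Hence
$$\int_{\mathcal Z_t}\pi q=1,\qquad\int_{\mathcal Z_t}\ell_s=|\mathcal A|^{t+1}.\tag{3}$$

A robot that is told $s$ solves a finite-horizon dynamic program on histories. Let $V^\star(s)$ be its value. Let $Q_s(h_t,a)\in[0,1]$ be its optimal expected total reward given $h_t$ and the next action $a$, and put $\Delta_s(h_t,a)=\max_{a'}Q_s(h_t,a')-Q_s(h_t,a)$. Telescoping the Bellman equation gives
$$V_\pi(s)=V^\star(s)-\int_{\mathcal Z}\pi\,\ell_s\Delta_s.\tag{4}$$
The same telescoping shows that, given $h_t$, the expected sum of the gaps $\Delta_s$ from time $t$ onward is at most $1$ under any policy.

Define the *clipped loss* and *clipped value* by
$$x_s:=\min\{\ell_s\Delta_s,\ Mq\},\qquad R^{\rm clip}_M:=\sup_\pi\mathbb E_p\Big[V^\star(s)-\int_{\mathcal Z}\pi x_s\Big].\tag{5}$$

**Proposition 1 (Clipping costs no more than a shortlist).** For every integer $M\ge1$, we have $R^\star\le R^{\rm clip}_M\le R^{\rm list}_M$.

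*Proof.* The first inequality follows from (4). For the second, fix $\pi$. Say that $s$ *vetoes* $z$ if $\ell_s(z)\Delta_s(z)>Mq(z)$, and let $\nu_s(z)$ be the indicator of this event.

Given a shortlist, the robot follows $\pi$ until some candidate vetoes the current history and proposed action. It then selects the first such candidate on the list. From that step onward, it acts optimally for the selected candidate.

We bound its expected loss using (4). The gaps incurred before the first veto contribute at most $\mathbb E_p\int\pi\ell_s\Delta_s(1-\nu_s)$. The remaining gaps vanish if the selected candidate is the true one. Otherwise their sum has conditional expectation at most $1$.

Until the first veto, the run agrees with an uninterrupted run of $\pi$. That run is independent of the decoys, and its pair at each time has density $\pi q$. By a union bound, a decoy is selected with probability at most $(M-1)\mathbb E_p\int\pi q\nu_s$. The expected loss is therefore at most
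$$\mathbb E_p\int\pi\big[\ell_s\Delta_s(1-\nu_s)+Mq\,\nu_s\big]=\mathbb E_p\int\pi x_s.$$
Taking the supremum over $\pi$ finishes the proof. ∎

**Theorem 2 (Square law).** For every problem, every $p$, and every integer $M\ge1$,
$$R^{\rm list}_{N^2}-\frac1N\ \le\ R^{\rm cert}_N\ \le\ R^{\rm list}_M+C\Big(\frac{KM}{N^2}\Big)^{1/4}.\tag{6}$$
More precisely, there is a certificate that, on samples from any $p'$, satisfies with probability at least $0.95$
$$U\le R^{\rm clip}_M(p)+C\Big(\frac{KM}{N^2}\Big)^{1/4}+C\sqrt{\chi^2(p'\|p)}.\tag{7}$$

*Proof. Lower bound.* Take $P=\hat p_{N^2}$. With probability at least $1-\binom N2/N^2\ge1/2$, the $N$ draws from $P$ use distinct list positions. On that event they have law $p^{\otimes N}$, so the total variation condition of Lemma 2 holds. Changing one list entry changes $R^\star(P)$ by at most $N^{-2}$. McDiarmid's inequality gives $R^\star(P)\ge R^{\rm list}_{N^2}-1/N$ with probability at least $1-e^{-2}>3/4$. Apply Lemma 2.

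*Upper bound.* Put $\eta=(KM/N^2)^{1/4}$. We may assume $\eta\le1$, since otherwise $U=1$ suffices. Give $\mathcal Z_t$ the weight $w_t=|\mathcal A|^{-(T-1-t)/2}$, so that $\sum_tw_t<4$. In $\mathcal H=L^2(\mathcal Z)$ set
$$Y_s=x_s/\sqrt{wq},\qquad g_\pi=\pi\sqrt{wq},$$
with $Y_s=0$ where $q=0$. By (4), $\langle g_\pi,Y_s\rangle=\int\pi x_s\in[0,1]$. By (3) and $x_s^2\le Mq\ell_s$,
$$\|g_\pi\|^2\le4,\qquad\|Y_s\|^2\le M\sum_t|\mathcal A|^{t+1}/w_t=KM\sum_tw_t\le4KM.$$

Let $\Sigma=\mathbb E_p[Y_s\otimes Y_s]$ and whiten:
$$X_s=\sqrt5\,(I+\Sigma)^{-1/2}Y_s,\qquad\xi_\pi=-(I+\Sigma)^{1/2}g_\pi/\sqrt5.\tag{8}$$
Then $5\|\xi_\pi\|^2=\|g_\pi\|^2+\mathbb E_p\langle g_\pi,Y_s\rangle^2\le5$, and $V_\pi(s)\le V^\star(s)+\langle\xi_\pi,X_s\rangle$ for every $s$. Lemma 1 therefore applies with $V_0=V^\star$, $b^2=20KM$, and $G=R^{\rm clip}_M$. Moreover, $\mathbb E_p[X_s\otimes X_s]\preceq5I$.

Suppose $\chi^2=\chi^2(p'\|p)$ is finite, and let $\omega=dp'/dp$. Cauchy–Schwarz gives
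$$|\mathbb E_{p'}V^\star-\mathbb E_pV^\star|\le\sqrt{\chi^2},\qquad\|\mathbb E_{p'}X-\mathbb E_pX\|\le\sqrt{5\chi^2}.$$
Since $2\omega(s)\omega(s')\le\omega(s)^2+\omega(s')^2$,
$$v^2\le\mathbb E_{p\otimes p}\big[\omega(s)^2\langle X_s,X_{s'}\rangle^2\big]\le5b^2(1+\chi^2).$$
Thus $\sqrt{(1+v)/N}+b/N\le C\eta(1+\chi^2)^{1/4}\le C\eta+C\sqrt{\chi^2}$, which proves (7). Setting $p'=p$ and using Proposition 1 gives (6). ∎

This certificate competes with all others on each individual problem. If any method certifies a limit $u$ from $N$ environments, then ours with $M=N^2$ certifies $u+1/N+\varepsilon$ from $O(\sqrt K\,N/\varepsilon^2)$ environments. The overhead does not depend on the sensor, the dynamics, or the dimension of the state.

For $T=1$ the law has a simple information-theoretic form. Draw $s\sim p$ and $o\sim\sigma(\cdot|s)$, and put $L=\sigma(o|s)/q(o)$. The mutual information is $\mathbb I=\mathbb E\log L$.

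**Corollary 1 (Threshold at half the mutual information).** For $T=1$ and every $M$,
$$R^{\rm list}_1-\mathbb E\min\Big\{1,\frac{N^2}L\Big\}-\frac1N\ \le\ R^{\rm cert}_N\ \le\ R^\star+\Pr(L>M)+C\Big(\frac{KM}{N^2}\Big)^{1/4}.$$
Consider any sequence of problems with $\mathbb I\to\infty$, $(\log L)/\mathbb I\to1$ in probability, and $\log K=o(\mathbb I)$. Let $N=\lceil e^{\alpha\mathbb I}\rceil$ with $\alpha>0$ fixed.

- If $\alpha<1/2$, then $R^{\rm cert}_N-R^{\rm list}_1\to0$.
- If $\alpha>1/2$, then $R^{\rm cert}_N-R^\star\to0$.
- For every $\alpha<1$, sample average approximation has $R^{\rm list}_N-R^{\rm list}_1\to0$.

*Proof.* We have $\sigma\Delta_s\mathbf 1\{L\le M\}\le x_s\le\min\{\sigma,Mq\}$. Hence
$$R^{\rm list}_1-\mathbb E\min\{1,M/L\}\le R^{\rm clip}_M\le R^\star+\Pr(L>M).$$
Proposition 1 and Theorem 2 now give the two inequalities. For $\alpha<1/2$, combine the lower bound with (6) at $M=1$. For $\alpha>1/2$, take $M=\lceil e^{(\alpha+1/2)\mathbb I}\rceil$. For the last claim, use the display above with $M=N$, together with Proposition 1. ∎

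Thus, for $1/2<\alpha<1$, solving the sampled problem exactly returns the reward of a perfect sensor, while the same data can certify the true limit.

The next two results are proved in the Appendix.

**Proposition 2 (The factor $K$ is necessary).** For all integers $1\le d\le n$, there is a single-step problem with $K=2d$ such that
$$R^{\rm list}_M\le\frac12+\sqrt{\frac{n\log K}{2M}}\quad\text{for all }M,\qquad R^{\rm cert}_N=1\quad\text{for all }N\le\sqrt{nd}.$$

Taking $M=\lceil8n\log K\rceil$ shows that $K$ in (6) cannot be replaced by $o(K/\log K)$. A choice among $2^T$ actions can be spelled out in $T$ binary steps, so the exponential dependence on the horizon is also necessary.

**Proposition 3 (Comparison with the TRIP).** If $T=1$ and $R^\perp>0$, then for every $f$,
$$R^{\rm list}_M\le\Big(1+\frac1{R^\perp}\sqrt{\frac{\log K}{2M}}\Big)\tau_f.$$

Our certificate therefore comes within $\varepsilon$ of the best TRIP at a sample size that does not depend on the sensor. With more data it converges to $R^\star$.

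## VI. Implementation

The proofs of Lemma 1 and Theorem 2 give the following procedure.

**Algorithm 1: Multi-Step Certificate**

1. From the simulator, compute $R^{\rm clip}_M$, the values $V^\star$, and the features (8). Set $b^2=20KM$.
2. For the real environments $s_1,\dots,s_N$, put $Z_i=X_{s_i}-\mathbb E_pX$.
3. For $j=1,2$, let $W_j$ be the average of $\langle Z_i,Z_l\rangle^j$ over pairs $i<l$.
4. Put $\hat v=\sqrt{2W_2}+6800\,b^2/N$ and $D=(2W_1+440\,\hat v/N)_+^{1/2}$.
5. Return $U=R^{\rm clip}_M+\frac1N\sum_iV^\star(s_i)-\mathbb E_pV^\star+\frac2{\sqrt N}+D$.

Any upper bound on $R^{\rm clip}_M$ may be used in step 5 without affecting validity. Our guarantees concern the number of real environments. Step 1 may be computationally expensive, and we have not optimized the constants.

## VII. Examples

### A. Obstacle Avoidance with Many Rays

**Sensor.** Consider a variant of the depth-sensor problem in [1] with $d$ rays. Suppose the true ranges are i.i.d. and each passes independently through the same noise channel, which may include missed detections. Let $\mathbb I_1\in(0,\infty)$ be the mutual information per ray.

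**Results.** Allow any collision reward and polynomially many motion primitives. By the law of large numbers, Corollary 1 applies. The certification threshold is $e^{d\mathbb I_1/2+o(d)}$ environments. Below it, no method can certify that the sensor is worse than a perfect one by any fixed margin.

### B. Fixed and Scanning Sensors

**Sensor.** Let $s$ be a uniform occupancy vector in $\{0,1\}^d$. The sensor reports a set $J$ of $j\ge1$ cells and their contents, where $j^2\le d$. A *fixed* sensor always uses the same $J$. A *scanning* sensor draws $J$ uniformly at random.

**Results.** For each sensor, bit flips and the coordinate permutations preserving the law of $J$ act transitively on the possible pairs $(s,o)$. By convexity, the uniform reference distribution is optimal in $\mathbb I_f$. Both sensors thus have
$$\mathbb I_f=2^{-j}f(2^j)+(1-2^{-j})f(0)\qquad\text{for every }f.$$

By Remark 1 in the Appendix, restricting (2) to uniform $\mu$ and $\tilde\sigma=\vartheta\sigma$, with $\vartheta\in[0,1]$, loses at most a factor of two. The restricted objective is affine in $\vartheta$. At $\vartheta=1$ we have $k(s,s)=2^j$ and $\mathbb Ek^2=\mathbb E\,2^{|J\cap J'|}$, where $J'$ is an independent copy of $J$. Therefore
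$$\rho_N\asymp\min\Big\{1,\ \frac{(\mathbb E\,2^{|J\cap J'|})^{1/4}}{\sqrt N}+\frac{2^{j/2}}N\Big\}.$$
The expectation equals $2^j$ for the fixed sensor. For the scanning sensor it equals $\sum_{A\subseteq J}\Pr(A\subseteq J')\le(1+j/d)^j\le e$.

By Theorem 1, for $\varepsilon$ below a universal constant, certifying the limit $1/2+\varepsilon$ on the hidden-gap task requires the following sample sizes.

| Sensor | Environments, up to constants |
|---|---|
| Fixed | $2^{j/2}/\varepsilon^2$ |
| Scanning | $2^{j/2}/\varepsilon+1/\varepsilon^2$ |

At $\varepsilon=2^{-j/2}$ these differ by a factor of order $2^{j/2}$, although all $f$-informativities of the two sensors agree.

## VIII. Discussion and Conclusions

With $N$ real environments and an untrusted simulator, one can certify essentially those limits that survive giving the robot a shortlist of $N^2$ environments. Sensor information therefore has two roles. In [1] it bounds how well a robot can perform. Here it sets how much data is needed to prove such a bound.

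**Challenges and future work.** The saving relies on the simulator as a hint. A single certificate that was tight for all distributions would estimate $R^\star$. For the hidden-gap task with a noiseless $n$-valued sensor, this is total variation estimation, which needs order $n/\log n$ samples [13]. Theorem 1 is sharp for the worst task with a fixed number of actions, and Theorem 2 treats each task but leaves a factor $\sqrt K/\varepsilon^2$ in sample size. A constant-factor formula for each individual task remains open, as does an efficient implementation of Algorithm 1.

## Appendix: Proofs

Besides textbook inequalities, we use the following facts.

**Maurey–Pisier inequality** [14]. Let $\Gamma,\tilde\Gamma$ be independent standard Gaussian vectors. If $F$ is smooth and Lipschitz with $\mathbb EF(\Gamma)=0$, then $\mathbb Ee^{F(\Gamma)}\le\mathbb E\exp(\frac\pi2\langle\nabla F(\Gamma),\tilde\Gamma\rangle)$.

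**Poisson formulas** [15]. Let $\Pi$ be a Poisson process with finite intensity $\lambda$. Let $h\ge0$, and let $F(\Pi)$ be square integrable.

- *Laplace:* $\mathbb Ee^{-\sum_{z\in\Pi}h(z)}=\exp(-\int(1-e^{-h})\,d\lambda)$.
- *Poincaré:* ${\rm Var}\,F(\Pi)\le\int\mathbb E(F(\Pi+\delta_z)-F(\Pi))^2\,\lambda(dz)$.
- *Mecke:* the expected sum of $h(z_{1:N},\Pi)$ over ordered tuples of points with distinct indices equals $\int\mathbb E\,h(z_{1:N},\Pi+\sum_j\delta_{z_j})\,d\lambda^{\otimes N}$.

### A. Proof of Lemma 1

Define $Z_i,W_j,\hat v,D$ by steps 2–4 of Algorithm 1, and put
$$U=G+\frac1N\sum_iV_0(s_i)-\mathbb E_pV_0+\frac2{\sqrt N}+D.$$
Fix $p'$. Let $\theta=\mathbb EZ$, $A=\mathbb E[Z\otimes Z]$, $a=\|A\|_{\rm HS}$, and $\beta=4b^2/N$. Since $A={\rm Cov}(X)+\theta\otimes\theta$, we have $a\le v+\|\theta\|^2$. Also, $\mathbb EW_1=\|\theta\|^2$ and $\mathbb EW_2=a^2$.

The average of a symmetric kernel $h$ over pairs has variance at most $\frac4N\mathbb E(\mathbb E[h(Z,Z')|Z])^2+\frac4{N^2}\mathbb Eh^2$. We have $\|A\|_{\rm op}\le a$, $\|Z\|\le2b$, and $\mathbb E\langle Z,AZ\rangle=a^2$. These give
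$${\rm Var}\,W_1\le4a\|\theta\|^2/N+4a^2/N^2,\qquad{\rm Var}\,W_2\le4a^3\beta+4a^2\beta^2.$$
By Chebyshev's inequality, with probability at least $0.98$,
$$|W_1-\|\theta\|^2|\le20\|\theta\|\sqrt{a/N}+20a/N\le\tfrac12\|\theta\|^2+220a/N,$$
$$|W_2-a^2|\le20a^{3/2}\beta^{1/2}+20a\beta.$$
The last right-hand side is at most $a^2/2$ if $a\ge1700\beta$, and at most $C\beta^2$ otherwise. In both cases $a\le\hat v\le C(a+\beta)$. Hence
$$\|\theta\|\le D\le C\big(\|\theta\|+\sqrt{v/N}+b/N\big).$$

By Hoeffding's inequality, the sample mean of $V_0$ is within $2/\sqrt N$ of $\mathbb E_{p'}V_0$ with probability at least $0.99$. On the intersection of these events,
$$R^\star(p')\le G+\mathbb E_{p'}V_0-\mathbb E_pV_0+\|\theta\|\le U,$$
and the claimed upper bound on $U$ holds. ∎

### B. Proof of Theorem 1

Write $\sigma_o(s)=\sigma(o|s)$. Expectations over $s,s'$ are under $p\otimes p$.

**Upper bounds.** Fix $(\tilde\sigma,\mu)$ for which the objective in (2) is finite. In $L^2(\mathcal O\times\mathcal A)$, where $\mathcal O$ is the observation space, take
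$$X_s(o,a)=\frac{r(s,a)\tilde\sigma(o|s)}{\sqrt{\mu(o)}},\qquad\xi_\pi(o,a)=\mathbf 1\{\pi(o)=a\}\sqrt{\mu(o)},\qquad V_0(s)=\int(\sigma-\tilde\sigma)\,do.$$
Then $V_\pi-V_0\le\langle\xi_\pi,X\rangle\le V_\pi$, so $G\le R^\star+\mathbb EV_0$. Also, $0\le\langle X_s,X_{s'}\rangle\le Kk(s,s')$. Lemma 1 with $p'=p$ gives
$$R^{\rm cert}_N-R^\star\le C(\sqrt K\rho_N+N^{-1/2}).$$
By Cauchy–Schwarz, $(\mathbb Ek^2)^{1/2}\ge\mathbb Ek\ge(1-\mathbb EV_0)^2$, which implies $\rho_N\ge N^{-1/2}$. This proves part 1. The same construction, with $\tilde\sigma$ independent of $y$, gives the upper bound in part 2.

**Lower bound.** Let $\bar p$ be the simulator's law of $(s,y)$, and put $\gamma=R^{\rm cert}_N(\bar p)-1/2$. For any law $P$,
$$R^\star(P)=\tfrac12+\tfrac12\int\big|\mathbb E_P[y\,\sigma_o(s)]\big|\,do.\tag{9}$$
Take $dP/d\bar p=1+y/(2\sqrt N)$. Then $1+\chi^2(P^{\otimes N}\|\bar p^{\otimes N})=(1+\frac1{4N})^N<2$, so Lemma 2 gives
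$$\gamma\ge1/(4\sqrt N).\tag{10}$$

*Step 1: Duality.* For a bounded $m\ge0$, define on $L^1(p)$ the seminorm
$$\kappa_m(x)=\inf_z\big\{\mathbb E|x-z|+(\mathbb E\,mz^2)^{1/2}\big\}.$$
We claim that there are Euclidean vectors $u_s$ and weights $m(s)\ge0$, both taking finitely many values, such that
$$\|u_s\|\le1,\qquad\mathbb E\langle u_s,u_{s'}\rangle^2\le N^{-2},\qquad\mathbb Em\le N^{-2},$$
and
$$\rho_N/2\le2S_1+3S_2,\qquad S_1:=\int\|\mathbb E[\sigma_o(s)u_s]\|\,do,\quad S_2:=\int\kappa_m(\sigma_o)\,do.\tag{11}$$

First suppose the spaces are finite and $p>0$. Let $\mathcal B$ be the set of pairs $(B,m)$ in which $B$ is positive semidefinite, $B(s,s)\le1$, $\mathbb EB^2\le N^{-2}$, $m\ge0$, and $\mathbb Em\le N^{-2}$. This set is compact and convex. For $0\le\tilde\sigma\le\sigma$ and $w\in(0,\infty)^{\mathcal O}$, define
$$\Phi=\sum_o\left[\mathbb E(\sigma_o-\tilde\sigma_o)+w_o+\frac{\mathbb E[B(s,s')\tilde\sigma_o(s)\tilde\sigma_o(s')]+\mathbb E[m\tilde\sigma_o^2]}{w_o}\right].$$
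This function is continuous, affine in $(B,m)$, and jointly convex in $(\tilde\sigma,w)$.

Write $w=t\mu$ with $\mu$ a probability vector, and let $A_1,A_2,A_3$ be the three terms of (2). Then
$$\Phi=A_1+t+\big(\mathbb E[Bk]+\mathbb E[m(s)k(s,s)]\big)/t.$$
If $A_2>A_3$, the choice $B=k/(NA_2)^2$, $m=0$ is feasible and makes the numerator $A_2^2$. Otherwise, take $B=0$ and concentrate $m$ on a maximizer of $k(s,s)$, which makes the numerator $A_3^2$. Therefore
$$\max_{\mathcal B}\Phi\ge A_1+2\max\{A_2,A_3\}\ge A_1+A_2+A_3\ge\rho_N.\tag{12}$$

By Sion's minimax theorem, a single pair $(B,m)\in\mathcal B$ has $\Phi\ge\rho_N$ for all $(\tilde\sigma,w)$. Write $B(s,s')=\langle u_s,u_{s'}\rangle$ and minimize over $w$. This gives
$$\rho_N\le\sum_o\ \inf_{0\le z\le\sigma_o}\Big[\mathbb E(\sigma_o-z)+2\|\mathbb E[zu]\|+2(\mathbb E\,mz^2)^{1/2}\Big]\le2S_1+3S_2.$$
For the last inequality we used $\|\mathbb E[zu]\|\le\|\mathbb E[\sigma_ou]\|+\mathbb E(\sigma_o-z)$. We also used that clipping $z$ to $[0,\sigma_o]$ increases neither term of $\kappa_m$.

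For general spaces, fix a positive density $\mu_0$ and let $\epsilon=\rho_N/12$. Take the conditional expectation of $\sigma/\mu_0\in L^1(p\otimes\mu_0)$ on a sufficiently fine product of finite partitions, and multiply by $\mu_0$. This gives a sensor $\sigma'$ with $\mathbb E\int|\sigma-\sigma'|\le\epsilon$. Let $\rho'_N$ be the radius of its finite quotient, with null cells discarded.

Any feasible pair for the quotient lifts with the same kernel, by spreading mass within observation cells in proportion to $\mu_0$. On null environment cells, set the lift to zero. Taking its minimum with $\sigma$ makes it feasible for $\sigma$, does not increase $k$, and adds at most $\epsilon$ to $A_1$. Thus $\rho_N\le\rho'_N+\epsilon$.

Extend the quotient's $u,m$ to be constant on cells. By homogeneity and conditional Jensen, the values $S_1,S_2$ for $\sigma'$ equal those of the quotient. Their integrands are seminorms bounded by the $L^1(p)$ norm, so replacing $\sigma'$ by $\sigma$ changes each by at most $\epsilon$. Hence $\rho_N\le2S_1+3S_2+6\epsilon$, which is (11).

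*Step 2: A diffuse cue.* Write $\operatorname{arsinh}x=\sum_ja_jx^j$, so that $\sum_j|a_j|x^j=\arcsin x$ on $[-1,1]$. For vectors in the unit ball, put
$$\phi(u)=\bigoplus_j|a_j|^{1/2}u^{\otimes j},\qquad\psi(u)=\bigoplus_j{\rm sgn}(a_j)|a_j|^{1/2}u^{\otimes j}.$$
These vectors have squared norm at most $\pi/2$, and $\langle\phi(u),\psi(u')\rangle=\operatorname{arsinh}\langle u,u'\rangle$. With $\phi_s=\phi(u_s)$,
$$\mathbb E\langle\phi_s,\phi_{s'}\rangle^2=\mathbb E\arcsin^2\langle u_s,u_{s'}\rangle\le\Big(\frac\pi{2N}\Big)^2.\tag{13}$$

Let $\Gamma$ be an isonormal Gaussian process. For $\|\zeta\|^2\le\pi/2$, define $g(\zeta)=e^{\|\zeta\|^2/2-\pi/4}\sin\Gamma(\zeta)\in[-1,1]$. The Gaussian characteristic function gives $\mathbb E[g(\zeta)g(\zeta')]=e^{-\pi/2}\sinh\langle\zeta,\zeta'\rangle$. Hence $g_s:=g(\phi_s)$ satisfies
$$\mathbb E_\Gamma[g_s\,g(\psi(u'))]=e^{-\pi/2}\langle u_s,u'\rangle\qquad\text{for all }\|u'\|\le1.\tag{14}$$

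Define $P$ by $dP/d\bar p=1+yg_s/3$. By (9),
$$R^\star(P)=\tfrac12+\tfrac16F,\qquad F=\int|\mathbb E_s[g_s\sigma_o(s)]|\,do.$$
For each $o$, apply (14) with $u'$ the unit vector along $\mathbb E[\sigma_ou]$. Since $|g|\le1$, this gives $\mathbb EF\ge e^{-\pi/2}S_1$.

There are finitely many vectors $\phi_s$, so we may now regard $\Gamma$ as a standard Gaussian vector in their span. The function $F$ is a supremum of functions $\mathbb E_s[\omega_sg_s]$ with $|\omega_s|\le1$. By (13), each of these has squared gradient norm at most $\mathbb E|\langle\phi_s,\phi_{s'}\rangle|\le2/N$. The Gaussian Poincaré inequality gives ${\rm Var}\,F\le2/N$. So $F\ge e^{-\pi/2}S_1-3/\sqrt N$ with probability at least $7/9$.

It remains to show that the cue is undetectable. Let $g'$ be built from an independent copy $\Gamma'$. Then
$$1+\chi^2(\mathbb EP^{\otimes N}\|\bar p^{\otimes N})=\mathbb E\big(1+\tfrac19\mathbb E_s[g_sg'_s]\big)^N\le\mathbb E\exp\big(\tfrac N9\mathbb E_s[g_sg'_s]\big).$$
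Apply the Maurey–Pisier inequality first in $\Gamma$ and then in $\Gamma'$. Each time, the exponent is odd in that variable and so has mean zero. The resulting bound is $\mathbb E\exp\langle\tilde\Gamma,\Lambda\tilde\Gamma'\rangle$, where $\tilde\Gamma,\tilde\Gamma'$ are fresh Gaussian vectors and
$$\Lambda=\frac{\pi^2N}{36}\,\mathbb E_s[\omega_s\,\phi_s\otimes\phi_s].$$
Here $|\omega_s|\le1$, and $\omega$ depends only on $\Gamma,\Gamma'$. By (13), $\|\Lambda\|_{\rm HS}\le\pi^3/72<1/2$. If $\lambda_i$ are the eigenvalues of $\Lambda$, the expectation over the fresh vectors is
$$\prod_i(1-\lambda_i^2)^{-1/2}\le(1-\|\Lambda\|_{\rm HS}^2)^{-1/2}<2.$$
Lemma 2 now gives
$$\gamma\ge cS_1-C/\sqrt N.\tag{15}$$

*Step 3: A concentrated cue.* Put $\bar m=(m+N^{-2})/100$. Then $\mathbb E\bar m\le1/(50N^2)$ and $\kappa_{\bar m}\ge\kappa_m/10$. Let $\{(s_i,y_i)\}$ be a Poisson process with intensity $d\bar p/\bar m(s)$, and define
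$$W=\sum_i\bar m(s_i),\qquad P=\frac1W\sum_i\bar m(s_i)\,\delta_{(s_i,y_i)},$$
with $P=\bar p$ if there are no points. We have $\mathbb EW=1$ and ${\rm Var}\,W=\mathbb E\bar m$.

For any event $E$ about $N$ samples, keep only tuples with distinct indices, and apply the Mecke formula and Jensen's inequality:
$$\mathbb EP^{\otimes N}(E)\ge\int_E\mathbb E\Big(W+\sum_{j=1}^N\bar m(s_j)\Big)^{-N}d\bar p^{\otimes N}\ge\int_E\Big(1+\sum_{j=1}^N\bar m(s_j)\Big)^{-N}d\bar p^{\otimes N}.$$
The last integral is at least $\bar p^{\otimes N}(E)-N^2\mathbb E\bar m$. So the total variation distance is at most $1/50$.

By (9), when $W>0$,
$$R^\star(P)=\frac12+\frac F{2W},\qquad F=\int\Big|\sum_i\bar m(s_i)y_i\sigma_o(s_i)\Big|\,do.$$
Adding a point at $s$ changes $F$ by at most $\bar m(s)$. The Poisson Poincaré inequality gives ${\rm Var}\,F\le\mathbb E\bar m$. By Chebyshev's inequality, with probability at least $0.96$ we have both $W\le2$ and $F\ge\mathbb EF-1/N$.

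To bound $\mathbb EF$, fix a nonzero $x\ge0$ in $L^1(p)$. Put $H=(\sum_i\bar m(s_i)^2x(s_i)^2)^{1/2}$ and $t=2\mathbb EH\in(0,\infty)$. Since $1-e^{-a}\le\sqrt a$, we have $\mathbb Ee^{-H^2/t^2}\ge1/2$. The Laplace formula and the inequality $1-e^{-a}\ge\frac12\min\{1,a\}$ then give
$$\mathbb E_p\big[\min\{1,\bar m^2x^2/t^2\}/\bar m\big]\le2.$$
Let $z=x\mathbf 1\{\bar mx\le t\}$. The display shows that $\mathbb E\,\bar mz^2\le2t^2$. It also shows that the number of points with $\bar mx>t$ is Poisson with mean at most $2$. Restricting to the event that there is exactly one such point yields $\mathbb EH\ge e^{-2}\,\mathbb E(x-z)$. Hence, by Khintchine's inequality,
$$\kappa_{\bar m}(x)\le(e^2+2\sqrt2)\,\mathbb EH\le C\,\mathbb E\Big|\sum_i\bar m(s_i)y_ix(s_i)\Big|.$$
Taking $x=\sigma_o$ and integrating over $o$ gives $\mathbb EF\ge cS_2$. By Lemma 2,
$$\gamma\ge cS_2-C/N.\tag{16}$$

Together, (11), (15), and (16) give $\rho_N\le C(\gamma+N^{-1/2})$. By (10), $\rho_N\le C\gamma$. ∎

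**Remark 1 (Symmetry).** In the finite case, $\Psi=\max_{\mathcal B}\Phi$ is convex in $(\tilde\sigma,w)$ and invariant under the symmetries of $(p,\sigma)$. By Cauchy–Schwarz, $\Psi\le A_1+t+(A_2^2+A_3^2)/t$. With (12), this shows that $\inf_t\Psi$ lies between the objective of (2) and twice that objective. Averaging over the symmetry group therefore shows that invariant pairs $(\tilde\sigma,\mu)$ attain $\rho_N$ within a factor of two.

### C. Proof of Proposition 2

Let $s=(i,y)$ be uniform on $\{1,\dots,n\}\times\{\pm1\}^d$. The sensor reports $i$. An action is a pair $(j,\zeta)\in\{1,\dots,d\}\times\{\pm1\}$, with reward $\mathbf 1\{y_j=\zeta\}$.

Suppose $M_i$ list entries have first coordinate $i$. By Hoeffding's maximal inequality, the best action for observation $i$ succeeds on at most $M_i/2+\sqrt{M_i\log K/2}$ of them in expectation. Summing over $i$ and applying Cauchy–Schwarz gives the bound on $R^{\rm list}_M$.

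Now draw independent uniform actions $(j_i,\zeta_i)$ and let $dP/dp=1+\zeta_iy_{j_i}$. Then $R^\star(P)=1$. Let primes denote an independent copy. For $N\le\sqrt{nd}\le n$,
$$1+\chi^2(\mathbb EP^{\otimes N}\|p^{\otimes N})=\mathbb E\Big(1+\frac1n\sum_i\zeta_i\zeta'_i\mathbf 1\{j_i=j'_i\}\Big)^N\le\Big(1+\frac{\cosh(N/n)-1}d\Big)^n.$$
Since $\cosh x-1\le0.55x^2$ on $[0,1]$, this is at most $e^{0.55}<2$. Lemma 2 gives $R^{\rm cert}_N=1$. ∎

### D. Proof of Proposition 3

If $\mathbb I_f=\infty$, then $\tau_f=1$ and there is nothing to prove. Otherwise, fix a reference $\mu$ and put $t(p')=\mathbb E_{p'}\mathbb D_f(\sigma(\cdot|s)\|\mu)$, with $t(p)<\infty$.

The binary $f$-divergence is jointly convex, so $\mathbb D_f^{-1}$ is jointly concave. It is also nondecreasing in its second argument. Apply (1) to $\hat p_M$ and then use Jensen's inequality:
$$R^{\rm list}_M\le\mathbb E\,\mathbb D_f^{-1}\big(R^\perp(\hat p_M)\,|\,t(\hat p_M)\big)\le\mathbb D_f^{-1}\big(x\,|\,t(p)\big),\qquad x:=\mathbb ER^\perp(\hat p_M).$$
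Hoeffding's maximal inequality gives $R^\perp\le x\le R^\perp+\sqrt{\log K/(2M)}$. Since $\mathbb D_f^{-1}(\cdot|t)$ is concave and nonnegative on $[0,1]$,
$$\mathbb D_f^{-1}(x|t)\le(x/R^\perp)\,\mathbb D_f^{-1}(R^\perp|t).$$
Finally, choose references with $t(p)\downarrow\mathbb I_f$. The function $\mathbb D_f^{-1}(R^\perp|\cdot)$ is right-continuous because the divergence is lower semicontinuous, and the claim follows. ∎
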